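# 1-Bit Matrix Completion from an Expander and a Few Random Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar and Javanmard bounded the error of 1-bit completion of a bounded rank-$r$ matrix sampled on a $d$-regular graph with a large spectral gap. We determine how far their guarantee can be improved when $s\le d/2$ further entries per row may be revealed. On the worst admissible graph, the minimax mean-square error is of order
$$\min\Big\{1,\ \frac{r^2}{d},\ \frac{r}{\sqrt{ds}}\Big\}.$$
The bounds match up to constants whenever this quantity is at most $1/\log 2r$, and within a factor $\sqrt{\log 2r}$ otherwise. The lower bound holds on Ramanujan graphs, without noise, for every non-adaptive choice of the new entries. The upper bound uses uniformly random entries. In the last regime the two sample sizes combine through their geometric mean. In particular, two samples that each leave a constant error can together give a vanishing one. The main tool is an entropy bound for low-rank matrices that nearly vanish on an expander.

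## I. INTRODUCTION

In 1-bit matrix completion [2], an unknown matrix $M^*\in\mathbb R^{n\times n}$ generates independent signs
$$Y_{ij}=\begin{cases}+1&\text{with probability } f(M^*_{ij}),\\ -1&\text{with probability } 1-f(M^*_{ij}),\end{cases}\tag{1}$$
of which only some are revealed. Suppose $M^*$ has rank $r$ and bounded entries. If $d$ positions per row are drawn uniformly at random, the best mean-square error (MSE) is $r/d$ up to a logarithm [4], [5].

Bhaskar and Javanmard [1] replaced random sampling by a fixed $d$-regular graph $G$, as in [6]. Write $\lambda=\sigma_2(G)/\sigma_1(G)$ for the ratio of its two largest singular values. For the rank-constrained maximum likelihood (ML) estimate they obtained an MSE of order
$$r^2\lambda^2+\frac{r^3n^3}{d^4}.\tag{2}$$
Their spectral assumption makes the first term $O(r^2/d)$. This is $r$ times the error under random sampling, and it gives no information when $d\le r^2$.

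We ask how much additional sampling it takes to remove this loss. The graph is given, and we may reveal $s$ more entries per row. On the worst graph nothing is gained until $s$ reaches $\max\{d/r^2,\,r^2/d\}$. From then on the error is of order $r/\sqrt{ds}$.

The reason is that an expander can leave a large error while leaving few degrees of freedom. Among the matrices that fit the data on $G$, the local entropy at squared distance $\delta$ turns out to be about $nr^2/(d\delta)$, which can be far below $nr$. Equating this with the information $ns\delta$ in the new entries gives $\delta=r/\sqrt{ds}$. A construction from Hadamard matrices shows that this cannot be improved.

**Notation:** We write $\|Z\|_F$, $\|Z\|_2$, $\|Z\|_*$ and $\|Z\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and $J$ is the all-ones matrix. The matrix $Z_B$ equals $Z$ on the index set $B$ and vanishes elsewhere. With $\Omega$ the edge set of $G$, put
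$$\|Z\|=\frac{\|Z\|_F}{n},\qquad \|Z\|_G=\frac{\|Z_\Omega\|_F}{\sqrt{nd}}.$$

## II. MODEL ASSUMPTIONS

We use the assumptions of [1], for square matrices. The matrix $M^*$ belongs to
$$\mathcal C=\{M\in\mathbb R^{n\times n}:\ \|M\|_\infty\le\alpha,\ \operatorname{rank}M\le r\}.$$
On $[-\alpha,\alpha]$ the link $f$ is twice differentiable, with values in $(0,1)$. Let $\phi(x,1)=-\log f(x)$ and $\phi(x,-1)=-\log(1-f(x))$. We assume that on this interval
$$\partial_x^2\phi\ge\gamma>0,\qquad \frac{|f'|}{f(1-f)}\le L.$$
The logit and probit links qualify. The negative log-likelihood of the entries in $B$ is $F_B(M)=\sum_{(i,j)\in B}\phi(M_{ij},Y_{ij})$.

We identify $G$ with its bi-adjacency matrix. The conditions on it are:

- **(A1)** Every row and every column of $G$ has $d$ ones.
- **(A2)** $\sigma_2(G)\le C_0\sqrt d$, for a fixed $C_0\ge2$.

Under (A1), $\lambda=\|G/d-J/n\|_2$. Constants $c,C>0$ may change from line to line. They depend only on $\alpha,\gamma,L$, and on $C_0$ where (A2) is assumed.

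An *augmentation with budget $s$* is a fixed or random set $S$ of positions outside $\Omega$ with $\mathbb E|S|\le ns$. It may depend on $G$, but not on $M^*$ or $Y$. We observe $S$ and $Y_{\Omega\cup S}$. The *uniform augmentation* includes each position outside $\Omega$ independently with probability $s/n$.

Our estimate has two stages. The first computes the estimate of [1], a minimizer $\widehat M_0$ of $F_\Omega$ over $\mathcal C$, and forms the set
$$\mathcal F=\{M\in\mathcal C:\ \|M-\widehat M_0\|_G\le\alpha\eta\},\qquad \eta^2=C_1r/d.$$
The constant $C_1\ge1$ is fixed in Lemma 5.1. For the second stage, put
$$\tau^2=\eta^2+\frac{3r\lambda}{\sqrt s}+\frac3s\Big(1+\frac{r^2\log 2r}{d}\Big).\tag{3}$$
Let $\mathcal N$ be a maximal subset of $\mathcal F$ whose points are more than $52\alpha\tau$ apart in $\|\cdot\|$, chosen using $Y_\Omega$ only. The estimate $\widehat M$ minimizes $F_S$ over $\mathcal N$. When $s=0$ we take $\widehat M=\widehat M_0$. We make no claim that these estimates can be computed in polynomial time.

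## III. PERFORMANCE BOUNDS

Define
$$\psi=\min\Big\{1,\ \frac{r^2}{d},\ \frac{r}{\sqrt{ds}}\Big\}.$$
Terms with $s$ in the denominator are read as $+\infty$ when $s=0$.

**Theorem 3.1.** *Let $d\ge2$ be a power of two and $n$ a multiple of $2d$. There is a graph $G$ satisfying (A1) and $\sigma_2(G)\le2\sqrt{d-1}$ with the following property. For all $r\ge2$ and $0\le s\le d/2$, every augmentation with budget $s$, and every estimator $\widetilde M$,*
$$\sup_{M^*\in\mathcal C}\mathbb E\|\widetilde M-M^*\|^2\ge\frac{\alpha^2}{64}\,\psi.$$
*This holds even if the entries of $M^*$ on $\Omega\cup S$ are revealed exactly.*

**Theorem 3.2.** *Let $G$ satisfy (A1), let $0\le s\le n$, and let $S$ be the uniform augmentation. For each $M^*\in\mathcal C$, with probability at least $1-3e^{-n}$,*
$$\|\widehat M-M^*\|^2\le C\left[\frac rd+\min\Big\{r^2\lambda^2,\ \frac{r\lambda}{\sqrt s}+\frac{r^2\log 2r}{ds}\Big\}\right].\tag{4}$$

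The proofs are in Sections IV and V. To combine the theorems, let
$$R=\max_G\ \inf_{S,\widetilde M}\ \sup_{M^*\in\mathcal C}\mathbb E\|\widetilde M-M^*\|^2,$$
where $G$ satisfies (A1) and (A2), and $S$ has budget $s$.

**Corollary 3.3.** *For $n,d,r,s$ as in Theorem 3.1,*
$$\frac{\alpha^2}{64}\,\psi\le R\le C\min\{1,\ \psi+\psi^2\log 2r\}.$$
*Hence $R\asymp\psi$ when $\psi\le1/\log 2r$, and $R\le C\psi\sqrt{\log 2r}$ always.*

*Proof.* In (4), use $\lambda\le C_0/\sqrt d$ and $r/d\le\min\{r^2/d,\,r/\sqrt{ds}\}$. The squared error never exceeds $4\alpha^2$, so the exceptional event contributes at most $Ce^{-n}\le C\psi$. ∎

The upper bound does not rely on $S$ being drawn after $M^*$. At the cost of a logarithm, one fixed set works for all matrices, and the net is not needed.

**Theorem 3.4.** *Let $G$ satisfy (A1) and (A2), with $n\ge3$ and $\log n\le s\le d$. There is a fixed set $S$ with $|S|\le3ns$ such that a minimizer $\overline M$ of $F_S$ over $\mathcal F$ satisfies*
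$$\sup_{M^*\in\mathcal C}\mathbb E\|\overline M-M^*\|^2\le C\psi\log 2d.$$

This is proved in Section VI.

### A. Comparison with previous work

At $s=0$, the theorems replace the second term of (2) by $r/d$ and show that the first is necessary. Our main point is the dependence on $s$. To our knowledge, the term $r/\sqrt{ds}$ is new both as a lower bound and as an upper bound.

On the lower side, the loss in (2) is expensive to repair. When $1\ll r\ll d$, reaching the rate $r/d$ on the graph of Theorem 3.1 takes on the order of $nd$ new entries, as many as a fresh sample. The lower bounds in [2]–[4] concern random sampling or arbitrary fixed patterns and do not detect this loss. For fixed graphs and Gaussian noise, Foucart et al. [8] obtained an MSE of order $r^2\lambda^2+r\log n/d$. Their lower bound is at most of order $r/d$ on expanders.

On the upper side, earlier guarantees use one source of information at a time. The spectral gap gives $r^2\lambda^2$ [1], [8], or $r\lambda$ through the max-norm [7]. Analyses of non-uniform or semi-random sampling [3], [4], [9] use a lower bound on the sampling probabilities, here $s/n$. That alone cannot give less than order $\min\{1,r/s\}$. The recent sharp results on non-adaptive designs in [10] concern exact recovery, with the whole pattern chosen by the designer.

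For example, let $r$ be a power of $16$, and take $d=r^{3/2}$ and $s=r^{3/4}$.

- The graph of Theorem 3.1 alone leaves a constant error.
- The random entries alone also leave a constant error. To see this, split the rows into $r$ equal groups and put an independent value $\pm\alpha$ on each group in each column. On average at most a fraction $s/r$ of these values is sampled.
- Together the two samples give an MSE of order exactly $r^{-1/8}$.

We do not know whether the factor $\sqrt{\log 2r}$ can be removed when $\psi>1/\log 2r$. The lower bound does not cover adaptively chosen entries.

## IV. PROOF OF THEOREM 3.1

We construct many low-rank matrices that vanish on $G$ and have disjoint supports. The size of the supports is tuned to the budget $s$.

Let $q=2^m\ge2$. The bipartite graph $H_q$ has rows $(x,\epsilon)$ and columns $(y,\epsilon')$ in $\mathbb F_2^m\times\{\pm1\}$, joined when
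$$\epsilon\epsilon'(-1)^{x\cdot y}=1.\tag{5}$$
Its matrix is $(J+W)/2$, where $W$ is the Kronecker product of a Hadamard matrix of order $q$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The rows and columns of $W$ sum to zero, and $\|W\|_2=2\sqrt q$. Thus $H_q$ is $q$-regular with $\sigma_2(H_q)=\sqrt q$. In particular it is connected.

Say that $G$ *lies over* $H_q$ if its rows and columns can be labelled by those of $H_q$ so that each label is used $n/(2q)$ times on each side and every edge of $G$ satisfies (5).

**Lemma 4.1.** *Suppose $G$ lies over $H_q$, $r\ge2$ and $0\le s\le q/2$. For any augmentation with budget $s$, every estimator based on $S$ and $M^*_{\Omega\cup S}$ has worst-case MSE at least*
$$\frac{\alpha^2}{64}\min\Big\{1,\ \frac{r^2}{q},\ \frac{r}{\sqrt{qs}}\Big\}.$$

*Proof.* Let $h=2^a\ge1$ be the largest power of two not exceeding
$$\min\{r/2,\ \sqrt{q/(2s)},\ \sqrt q\}.$$
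Split $x=(x_0,x_1,x_2)$ with $x_1,x_2\in\mathbb F_2^a$, and split $y$ in the same way. For a row $i$ labelled $(x,\epsilon)$ and a column $j$ labelled $(y,\epsilon')$, set
$$N_{ij}=\tfrac12\Big[\epsilon\epsilon'(-1)^{x_0\cdot y_0+x_1\cdot y_1}-(-1)^{x_2\cdot y_2}\Big].$$
This is $0$ when (5) holds and $\pm1$ otherwise. Hence $N_\Omega=0$.

A *strip* is the set of rows with a given $x_0$. There are $q/h^2$ strips, each with $nh^2/q$ rows. Within a strip, a row of the first term of $N$ is determined up to sign by $x_1$, and a row of the second term is determined by $x_2$. So $N$ has rank at most $2h$ on each strip.

A *cell* is the intersection of a strip with a column. Changing $\epsilon$ switches the truth of (5), so exactly half the entries of $N$ in each cell are nonzero.

Let $b=\min\{\lfloor r/(2h)\rfloor,\ q/h^2\}$. Select the $b$ strips with the smallest expected numbers of positions from $S$. On each of their $bn$ cells, let $M^*$ equal $\alpha N$ times an independent fair sign. Let $M^*$ vanish on the other strips. Changing the signs of columns does not change the rank of a strip, so $\operatorname{rank}M^*\le2hb\le r$ and $M^*\in\mathcal C$.

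The expected number of selected cells that meet $S$ is at most
$$b\cdot\frac{ns}{q/h^2}\le\frac{bn}{2}.$$
Given the observations, the sign of every other selected cell is still uniform. Each nonzero entry in such a cell contributes at least $\alpha^2$ to the expected squared error. The Bayes risk is therefore at least
$$\frac1{n^2}\cdot\frac{bn}{2}\cdot\frac{nh^2}{2q}\cdot\alpha^2=\frac{\alpha^2bh^2}{4q}\ge\frac{\alpha^2}{4}\min\Big\{1,\frac{rh}{4q}\Big\}.$$
By the choice of $h$,
$$\frac{rh}{4q}\ge\frac1{16}\min\Big\{\frac{r^2}{q},\ \frac r{\sqrt{qs}},\ \frac r{\sqrt q}\Big\}.$$
Since $r/\sqrt q\ge\min\{1,r^2/q\}$, the lemma follows. ∎

*Proof of Theorem 3.1:* Hall, Puder and Sawin [11, Cor. 1.3] proved that a connected $d$-regular bipartite graph has, for every $t$, a $t$-fold covering whose new eigenvalues have modulus at most $2\sqrt{d-1}$. Let $G$ be such a covering of $H_d$, with $t=n/(2d)$. It is simple and $d$-regular, it lies over $H_d$, and
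$$\sigma_2(G)\le\max\{\sqrt d,\ 2\sqrt{d-1}\}=2\sqrt{d-1}.$$
Apply Lemma 4.1 with $q=d$. The bound also holds for the observations (1), since they can be simulated from the exact entries. ∎

**Remark 4.2.** Replace each vertex of $H_q$ by $t$ copies and each edge by a complete bipartite graph. This block design lies over $H_q$, reveals half of all entries, and has $\lambda=q^{-1/2}$. For $s\le1/(2\lambda^2)$, Lemma 4.1 gives the lower bound $\frac{\alpha^2}{64}\min\{1,r^2\lambda^2,r\lambda/\sqrt s\}$. So the terms of (4) that involve $\lambda$ are also needed outside (A2).

## V. PROOF OF THEOREM 3.2

We first show that $\mathcal F$ contains $M^*$, and then bound the entropy of $\mathcal F$. The final step is the usual analysis of an estimate on a net by local entropy, going back to Le Cam [12].

Let $\xi_{ij}=-\partial_x\phi(M^*_{ij},Y_{ij})$. These variables are independent and centered, and $|\xi_{ij}|\le L$. As in [1], Taylor's theorem shows that for $M\in\mathcal C$,
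$$F_B(M)\le F_B(M^*)\quad\Longrightarrow\quad\frac\gamma2\|(M-M^*)_B\|_F^2\le\langle\xi_B,M-M^*\rangle.\tag{6}$$

The first lemma counts sign patterns, a device used for low-rank matrices in [13].

**Lemma 5.1.** *If $C_1$ is large enough, then $M^*\in\mathcal F$ with probability at least $1-2e^{-n}$.*

*Proof.* Let $\mathcal T\subset\mathbb R^\Omega$ be the set of unit vectors of the form $Z_\Omega$ with $\operatorname{rank}Z\le2r$. Consider the half-spaces $\{g:\langle g,z\rangle>0\}$ for $z\in\mathcal T$. For fixed $g$, the function $\langle g,(UV^\top)_\Omega\rangle$ is quadratic in the $D=4nr$ entries of $U,V\in\mathbb R^{n\times2r}$.

By Warren's theorem [14], $k\ge D$ quadratics in $D$ variables attain at most $(8ek/D)^D$ sign vectors in $\{\pm1\}^k$. Zeros can be counted as negative values by subtracting a small constant. Since $64e<2^8$, no $8D$ points are shattered by the half-spaces.

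By Haussler's theorem [15], a class of VC dimension $v$ contains at most $e(v+1)(2e/t)^v$ sets whose pairwise symmetric differences have probability greater than $t$. Under the standard Gaussian measure, the half-spaces of $z$ and $z'$ differ on a set of probability $\angle(z,z')/\pi\ge\|z-z'\|_2/\pi$. So for $0<t\le1$, the set $\mathcal T$ is covered by $(C/t)^{Cnr}$ balls of radius $t$.

Dudley's inequality in tail form [16, Thm. 8.1.6] now gives
$$\sup_{z\in\mathcal T}\langle\xi,z\rangle\le CL\sqrt{nr}$$
with probability at least $1-2e^{-n}$. On this event, (6) with $B=\Omega$ yields $\|\widehat M_0-M^*\|_G\le C\sqrt{r/d}$. ∎

Define
$$\mathcal Z=\{Z:\ \operatorname{rank}Z\le2r,\ \|Z\|_\infty\le1,\ \|Z\|_G\le\eta\}.$$
If $M^*\in\mathcal F$, then $(M-M^*)/(2\alpha)\in\mathcal Z$ for every $M\in\mathcal F$.

**Lemma 5.2.** *Every $Z\in\mathcal Z$ satisfies $\|Z\|^2\le2\eta^2+4r^2\lambda^2$.*

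*Proof.* The matrix $Z\circ Z$ has rank at most $4r^2$, so $\|Z\circ Z\|_*\le2r\|Z\circ Z\|_F\le2rn\|Z\|$. Hence
$$\|Z\|^2-\|Z\|_G^2=\frac1n\Big\langle\frac Jn-\frac Gd,\ Z\circ Z\Big\rangle\le2r\lambda\|Z\|\le\tfrac12\|Z\|^2+2r^2\lambda^2.\qquad∎$$

Call a matrix *$(r,\mu)$-flat* if its rank is at most $r$ and the orthogonal projections onto its row and column spaces have all diagonal entries at most $\mu r/n$.

**Lemma 5.3.** *Let $\operatorname{rank}Z\le r$ and $\mu\ge1$. There is an $(r,\mu)$-flat matrix $Z^\flat=DZD'$, where $D$ and $D'$ are diagonal with entries in $[0,1]$, and each has at most $n/\mu$ diagonal entries different from $1$.*

*Proof.* Cohen et al. [17, Lemma 1] proved the following. For $U\in\mathbb R^{n\times r}$ and $t>0$, there is a diagonal $D$ with entries in $[0,1]$, at most $r/t$ of them different from $1$, such that the projection onto the column space of $DU$ has diagonal entries at most $t$. Write $Z=UV^\top$ and apply this to both factors with $t=\mu r/n$. Passing to a subspace cannot increase the diagonal of a projection, so $DZD'$ is flat. ∎

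Replacing $Z$ by $Z^\flat$ increases none of $\|\cdot\|$, $\|\cdot\|_G$ and $\|\cdot\|_\infty$. If $\|Z\|_\infty\le1$, then also $\|Z-Z^\flat\|^2\le2/\mu$.

The next lemma is the main step. Put
$$\Delta(\mu)=1+\mu r^2\lambda^2+\frac{r^2\log 2r}{d}.$$

**Lemma 5.4.** *Let $\mu,K\ge1$ and $\rho>0$. The $(r,\mu)$-flat matrices $Z$ with $\|Z\|\le K\rho$ and $\|Z\|_G\le\rho$ can be covered by*
$$\exp\big(Cn\Delta(\mu)\log 2K\big)$$
*balls of radius $11\rho$ in $\|\cdot\|$. Here $C$ is absolute.*

The idea is that a short sketch of one factor of $Z$ places the rows of the other factor near known subspaces of small total dimension. This is a linear-algebraic relative of the fingerprint method of Kleitman and Winston [18]. The sketch is drawn by leverage-score sampling, as in [19].

*Proof.* Write $\Delta=\Delta(\mu)$. One ball covers $Z=0$, so let $Z$ have rank $k$ with $1\le k\le r$.

*Step 1: local covariances.* Factor $Z=UV^\top$, where the columns of $V\in\mathbb R^{n\times k}$ span the row space of $Z$ and $V^\top V=nI$. Let $u_i$ and $v_j$ be the rows of $U$ and $V$, viewed as column vectors. Put $\ell_j=\|v_j\|_2^2$, so that $\ell_j\le\mu r$ and $\sum_j\ell_j=nk$. Define
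$$A_i=\frac1d\sum_{j:(i,j)\in\Omega}v_jv_j^\top.$$
The two norm bounds on $Z$ become
$$\sum_i\|u_i\|_2^2\le nK^2\rho^2,\qquad\sum_iu_i^\top A_iu_i\le n\rho^2.\tag{7}$$
Apply $G/d-J/n$ to each coordinate of the map $j\mapsto v_jv_j^\top$, whose average is $I$. Apply it also to $j\mapsto\ell_j$. Since $\sum_j\ell_j^2\le\mu rnk$, we get
$$\sum_i\|A_i-I\|_F^2\le\lambda^2\mu rnk,\qquad\sum_i(\operatorname{tr}A_i-k)^2\le\lambda^2\mu rnk.\tag{8}$$
Call row $i$ *heavy* if $\operatorname{tr}A_i>2k$, and *light* otherwise. By (8), at most $\lambda^2\mu rn/k$ rows are heavy.

*Step 2: the sketch.* Let $\beta=128\log 2r$ and $T=\lceil\beta nk/d\rceil$. Draw $j_1,\dots,j_T$ independently, with $\mathbb P(j_t=j)=\ell_j/(nk)$. Round each coordinate of the unit vector $v_{j_t}/\sqrt{\ell_{j_t}}$ to one of the two adjacent multiples of $1/(K\sqrt k)$, independently and without bias. Call the result $w_t$. Then $\|w_t\|_2\le2$, and given $j_t$ the rounding error has covariance at most $I/(4K^2k)$. Set
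$$\widetilde A_i=\frac{nk}{dT}\sum_{t:(i,j_t)\in\Omega}w_tw_t^\top.$$
It follows that
$$A_i\preceq\mathbb E\widetilde A_i\preceq A_i+\frac{\operatorname{tr}A_i}{4K^2k}\,I.\tag{9}$$
Together with (7), this gives
$$\mathbb E\sum_{i\text{ light}}u_i^\top\widetilde A_iu_i\le\tfrac32n\rho^2.\tag{10}$$

*Step 3: the sketch has few small eigenvalues.* For light $i$, let $\mathcal E_i$ be the span of the eigenvectors of $\widetilde A_i$ with eigenvalue below $1/4$. For heavy $i$, let $\mathcal E_i=\mathbb R^k$.

Let $\mathcal W_i$ be the span of the eigenvectors of $A_i$ with eigenvalue at least $1/2$. Its codimension is at most $4\|A_i-I\|_F^2$.

We use the matrix Chernoff bound [20]. Consider a sum of independent positive semidefinite matrices of order at most $k$, each of norm at most $B$, and suppose its mean is at least $mI$. Then its least eigenvalue is at most $m/2$ with probability at most $ke^{-m/(8B)}$.

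Apply this to the quadratic form of $\widetilde A_i$ on $\mathcal W_i$. We may take $B=4/\beta$ and, by (9), $m=1/2$. So $\mathcal E_i\cap\mathcal W_i=\{0\}$ for a given light $i$, except with probability at most $ke^{-\beta/64}\le1/k$. Therefore $\mathbb E\dim\mathcal E_i\le4\|A_i-I\|_F^2+1$, and (8) gives
$$\mathbb E\sum_{i\text{ light}}\dim\mathcal E_i\le4n\mu r^2\lambda^2+n.\tag{11}$$

By Markov's inequality, some outcome makes both sums in (10) and (11) at most three times the stated bounds. Fix that outcome. Let $\mathcal E$ be the space of $n\times k$ matrices whose $i$th row lies in $\mathcal E_i$ for every $i$. The heavy rows add at most $n\mu r\lambda^2$ dimensions. For light rows, $\operatorname{dist}(u_i,\mathcal E_i)^2\le4u_i^\top\widetilde A_iu_i$. Hence
$$\dim\mathcal E\le13n\Delta,\qquad\min_{U'\in\mathcal E}\|U-U'\|_F^2\le18n\rho^2.\tag{12}$$

*Step 4: counting column spaces.* The space $\mathcal E$ is determined by $G$, the integer $k$, the set of heavy rows, and the pairs $(j_t,w_t)$. We may sort the pairs by $j_t$, so there are at most $2^{n+T}$ sequences of indices.

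The grid cubes centered at the possible values of $w_t$ lie in the ball of radius $5/2$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So each $w_t$ has at most $(11K)^k$ possible values. Also
$$kT\le2\beta nr^2/d\le256n\Delta.$$
As $Z$ varies, at most $\exp(Cn\Delta\log 2K)$ spaces $\mathcal E$ therefore occur.

In each of them, fix a $\sqrt n\rho$-net of the Frobenius ball of radius $\sqrt nK\rho$, with at most $(3K)^{13n\Delta}$ points. By (7), the orthogonal projection of $U$ onto $\mathcal E$ lies in this ball. By (12), some net point $\widetilde U$ has $\|U-\widetilde U\|_F^2\le19n\rho^2$. Let $\Pi$ be the orthogonal projection onto the column space of $\widetilde U$. Then
$$\|Z-\Pi Z\|\le\|(U-\widetilde U)V^\top\|=\|U-\widetilde U\|_F/\sqrt n\le5\rho.$$
We have obtained a list of $\exp(Cn\Delta\log 2K)$ projections of rank at most $r$, one of which satisfies this inequality for each $Z$.

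*Step 5: both sides.* The same argument for $Z^\top$ and $G^\top$ gives a second list, containing some $\Pi'$ with $\|Z-Z\Pi'\|\le5\rho$. Then $\|Z-\Pi Z\Pi'\|\le10\rho$. For fixed $\Pi$ and $\Pi'$, the matrix $\Pi Z\Pi'$ lies in a ball of radius $K\rho$ in a space of dimension at most $r^2\le2n\Delta$. Covering that ball by $(3K)^{r^2}$ balls of radius $\rho$ completes the proof. ∎

We apply Lemmas 5.3 and 5.4 with $2r$ in place of $r$. This changes $\Delta$ by at most an absolute factor.

*Proof of Theorem 3.2:* Condition on $Y_\Omega$ and assume $M^*\in\mathcal F$, as Lemma 5.1 allows. Lemma 5.2 gives
$$\|M-M^*\|^2\le C(r/d+r^2\lambda^2)\qquad\text{for all }M\in\mathcal F.\tag{13}$$
This proves (4) when $r\lambda\sqrt s\le1$. Otherwise $1/s\le r\lambda/\sqrt s$, so by (3) it suffices to show $\|\widehat M-M^*\|\le C\tau$. We may assume $\tau\le1$.

Take $\mu=\tau^{-2}$. By (3), $1\le\Delta(\mu)\le s\tau^2$. Let $K\ge1$, and let $Z\in\mathcal Z$ have $\|Z\|\le K\tau$. Then $Z^\flat$ satisfies the hypotheses of Lemma 5.4 with $\rho=\tau$, and $\|Z-Z^\flat\|\le\sqrt2\,\tau$. So all such $Z$ are covered by $\exp(Cns\tau^2\log 2K)$ balls of radius $13\tau$. After division by $2\alpha$, the points of $\mathcal N$ are more than $26\tau$ apart. Therefore
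$$\big|\{M\in\mathcal N:\|M-M^*\|\le2\alpha K\tau\}\big|\le\exp(Cns\tau^2\log 2K).\tag{14}$$

Next we compare likelihoods. If $Y$ is generated from $x^*$, then for $x,x^*\in[-\alpha,\alpha]$,
$$\frac\gamma2(x-x^*)^2\le\mathbb E[\phi(x,Y)-\phi(x^*,Y)]\le\frac{L^2}8(x-x^*)^2.\tag{15}$$
The lower bound is Taylor's theorem. For the upper bound, note that the log-odds $\log(f/(1-f))$ is $L$-Lipschitz and that the log-partition function $\log(1+e^t)$ has second derivative at most $1/4$.

By maximality, some $M'\in\mathcal N$ has $\|M'-M^*\|\le52\alpha\tau$. Let $K$ now be a large constant, and take $M\in\mathcal N$ with $t=\|M-M^*\|>2\alpha K\tau$. The difference $F_S(M)-F_S(M')$ is a sum of independent terms, one for each position outside $\Omega$, each bounded by $2\alpha L$.

Since $\|(M-M^*)_\Omega\|_F^2\le4\alpha^2\tau^2n^2$, (15) shows that its mean is at least
$$ns\Big[\frac\gamma2(t^2-4\alpha^2\tau^2)-\frac{L^2}8(52\alpha\tau)^2\Big]\ge\frac\gamma4nst^2.$$
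Its variance is at most $nsL^2\|M-M'\|^2\le4nsL^2t^2$. Bernstein's inequality gives
$$\mathbb P\{F_S(M)\le F_S(M')\}\le e^{-cnst^2}.$$
Summing over dyadic ranges of $t$ and using (14),
$$\mathbb P\{\|\widehat M-M^*\|>2\alpha K\tau\}\le\sum_{l\ge0}\exp\Big(ns\tau^2\big[C\log(2^{l+2}K)-c4^lK^2\big]\Big).$$
Since $s\tau^2\ge1$, this is at most $e^{-n}$ for large $K$. ∎

## VI. PROOF OF THEOREM 3.4

We bound the error by a function of $S$ that does not involve $M^*$, and then choose $S$ by averaging.

By (13) and the trivial bound $4\alpha^2$, we may assume that $\psi=r/\sqrt{ds}$ and $\psi\log 2d\le1$. Then $r\le d$ and $\eta^2\le C\psi$. Moreover $\psi\le r^2/d=s\psi^2$, so $s\psi\ge1$. Thus
$$\Delta(1/\psi)\le1+C_0^2s\psi+s\psi^2\log 2r\le Cs\psi.\tag{16}$$

Let $S$ be the uniform augmentation. Let $\varepsilon$ be a matrix of independent fair signs, and put $X=\varepsilon_S/(ns)$.

**Lemma 6.1.** *For each fixed $0<\theta\le1$, with $C$ also depending on $\theta$,*
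$$\mathbb E\sup_{Z\in\mathcal Z}\big[\langle X,Z\rangle-2\theta\|Z\|^2\big]\le C\psi\log 2d.$$

*Proof.* Form $Z^\flat$ with $\mu=1/\psi$ for each $Z\in\mathcal Z$. Apply Lemma 5.4 with $\rho=\eta$ and $K=\sqrt d$, noting that $K\rho\ge1$. Choosing one of the matrices $Z^\flat$ in each ball that contains one gives a $22\eta$-net $\mathcal M$ of these matrices. By (16),
$$\log|\mathcal M|\le Cns\psi\log 2d.$$
Let $\widetilde Z\in\mathcal M$ be a nearest point to $Z^\flat$.

Let $\Lambda$ be the largest number of positions of $S$ in a row or column. Since $s\ge\log n$, the Chernoff bound gives $\mathbb E\Lambda\le Cs$. By [21], $\mathbb E_\varepsilon\|\varepsilon_S\|_2\le C(\sqrt\Lambda+\sqrt{\log n})$. Hence $\mathbb E\|X\|_2\le C/(n\sqrt s)$.

The matrix $Z-Z^\flat$ has entries bounded by $1$ and is supported on at most $\psi n$ rows and $\psi n$ columns. The matrix $Z^\flat-\widetilde Z$ has rank at most $4r$. Therefore, for all $Z\in\mathcal Z$,
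$$\langle X,Z-\widetilde Z\rangle\le\frac{2\psi\Lambda}{s}+\|X\|_2\sqrt{4r}\cdot22n\eta.$$
The right side has mean at most $C\psi+C\eta\sqrt{r/s}\le C\psi$. Also $\|\widetilde Z\|^2\le2\|Z\|^2+C\eta^2$.

It remains to bound a maximum over $\mathcal M$. Since $\|\widetilde Z\|_\infty\le1$ and $\cosh t-1\le t^2$ for $|t|\le1$,
$$\mathbb E\exp\big(\theta ns\langle X,\widetilde Z\rangle\big)\le\exp\big(\theta^2ns\|\widetilde Z\|^2\big).$$
Summing over $\mathcal M$ and applying Jensen's inequality gives
$$\mathbb E\max_{\widetilde Z\in\mathcal M}\big[\langle X,\widetilde Z\rangle-\theta\|\widetilde Z\|^2\big]\le\frac{\log|\mathcal M|}{\theta ns}\le C\psi\log 2d.\qquad∎$$

*Proof of Theorem 3.4:* For $Z\in\mathcal Z$, put $Q_S(Z)=\|Z_S\|_F^2/(ns)$. Its mean over $S$ is
$$Q(Z)=\|Z\|^2-\frac dn\|Z\|_G^2\ge\|Z\|^2-\eta^2.$$
Suppose $M^*\in\mathcal F$, and let $\overline Z=(\overline M-M^*)/(2\alpha)\in\mathcal Z$. By (6), $Q_S(\overline Z)\le\langle\xi_S,\overline Z\rangle/(\alpha\gamma ns)$. Consequently
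$$\tfrac12\|\overline Z\|^2\le\eta^2+T_1+T_2,\tag{17}$$
where
$$T_1=\sup_{Z\in\mathcal Z}\Big[Q(Z)-Q_S(Z)-\tfrac14\|Z\|^2\Big],\qquad T_2=\sup_{Z\in\mathcal Z}\Big[\frac{\langle\xi_S,Z\rangle}{\alpha\gamma ns}-\tfrac14\|Z\|^2\Big].$$
Both are nonnegative, since $0\in\mathcal Z$.

The term $T_1$ does not involve $M^*$. We bound it by symmetrization and the contraction principle, which remains valid with an additive offset [22]. Since $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$,
$$\mathbb ET_1\le\mathbb E\sup_{Z\in\mathcal Z}\Big[2\langle X,Z\circ Z\rangle-\tfrac14\|Z\|^2\Big]\le\mathbb E\sup_{Z\in\mathcal Z}\Big[4\langle X,Z\rangle-\tfrac14\|Z\|^2\Big].$$

A centered variable in $[-L,L]$ is the conditional mean of $L$ times a suitably coupled fair sign. So for every fixed $S$ and $M^*$, Jensen's inequality gives
$$\mathbb E_YT_2\le T_3:=\mathbb E_\varepsilon\sup_{Z\in\mathcal Z}\Big[\frac L{\alpha\gamma}\langle X,Z\rangle-\tfrac14\|Z\|^2\Big].$$
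The term $T_3$ does not involve $M^*$ either.

By Lemma 6.1, $\mathbb E_S(T_1+T_3)\le C\psi\log 2d$. Markov's inequality then provides one set $S$ with $|S|\le3ns$ and $T_1+T_3\le C\psi\log 2d$. For this set, take expectations over $Y$ in (17). The event $M^*\notin\mathcal F$ adds at most $8\alpha^2e^{-n}\le C\psi$ to the MSE, uniformly in $M^*$. ∎
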